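# A VC Theory for Agnostic Reinforcement Learning under Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic policy learning asks for a policy that competes with a given class $\Pi$ in an unknown Markov decision process (MDP). Coverage assumptions, often combined with resets, are the usual way to make this tractable. We determine what coverage achieves for every class of deterministic policies when the state space may be arbitrarily large.

First, one quantity, the *trajectory capacity*, characterizes the minimax sample complexity with online access, exploratory resets, a local simulator, a generative model, or any combination of them. Up to constant-factor changes in the coverage coefficient $C$ and the accuracy $\varepsilon$, all these forms of access together save at most a factor $O(\varepsilon^{-3}\log|\Pi|)$ over online interaction.

Second, we prove a Sauer–Shelah lemma for this quantity. Let $\mathfrak d$ be the VC dimension of $\Pi$ over sets that contain at most one state–action pair per layer. With horizon $H$ and $A$ actions, the trajectory capacity lies between $2^{\mathfrak d}$ and $(CHA/\varepsilon)^{O(\mathfrak d)}$. Thus a class with bounded $\mathfrak d$ can explore every coverable MDP, while no reset protocol makes a class with large $\mathfrak d$ learnable under concentrability alone.

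## 1 Introduction

VC theory tells us, class by class, how hard supervised learning is. Li's thesis [Li25] asks for such a theory for reinforcement learning (RL). With a simulator and no restriction on the environment, the answer is the *spanning capacity* of the class [JLRSS23]. This capacity is already $2^H$ for linear policies in two dimensions, so one must usually assume something about the environment.

The standard assumption is *coverage*: some distribution $\mu$ dominates the state distributions of all policies in the class, up to a factor $C$. The results known under this assumption concern particular classes or particular environments (Table 1).

| Protocol | Assumption | Result in [Li25] |
|---|---|---|
| Generative model | Coverability | $2^{\Omega(H)}$ samples for open-loop policies (Thm. 4.3) |
| $\mu$-resets | Concentrability | $2^{\Omega(H)}$ samples for open-loop policies (Thm. 7.5) |
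| Hybrid resets | Block MDP, pushforward concentrability | Polynomially many samples (Thm. 8.1) |
| Hybrid resets | Concentrability | Open (Sec. 8.4) |

*Table 1: Agnostic policy learning under coverage. Hybrid resets combine $\mu$-resets with a local simulator.*

The last row is the main goal left open by the thesis. We study a broader question:

> *Which policy classes are learnable under coverage, and how does the answer depend on the interaction protocol?*

Our answer has three parts.

1. **The protocol does not matter.** For every class, the trajectory capacity is sufficient with online access (Theorem 3.1). It is also necessary with a generative model and complete knowledge of $\mu$ (Theorem 3.2). For open-loop policies, this settles the last row of Table 1 in the negative: $\Omega(2^H)$ samples are needed at concentrability $3$.

2. **A combinatorial dimension governs the cost.** Let $N$ be the Natarajan dimension of $\Pi$. In every protocol, the sample complexity $n$ satisfies
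$$
\max\{2^{\mathfrak d},\,N/H\}\ \lesssim\ n\ \le\ \widetilde O(N)\cdot (CHA/\varepsilon)^{O(\mathfrak d)}
$$
(Corollary 4.2). Only $\mathfrak d$ appears in the exponent, and $\mathfrak d$ can be constant while $N$ is arbitrarily large. The logarithmic gap between the two exponents cannot be closed (Proposition 4.4).

3. **Covering the comparator is enough.** If the learner can sample from $\mu$, the same upper bound holds when $\mu$ covers only the best policy in the class (Theorem 4.3).

None of the upper bounds uses realizability, policy completeness, or a latent model. They bound samples, not computation.

## 2 Background and Problem Setup

**MDP notation.** An MDP $M$ has finite layers $\mathcal X_1,\dots,\mathcal X_H$, an action set $\mathcal A$ of size $A\ge2$, an initial distribution $d_1$, and transitions $P$. The return $R$ of an episode lies in $[0,1]$. A policy $\pi$ has value $V^\pi=\mathbb E^\pi[R]$ and state distributions $d_h^\pi$. It is *$\varepsilon$-optimal* if its value is at least $\max_{\pi'\in\Pi}V^{\pi'}-\varepsilon$.

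The *weight* of a trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$ is
$$
P(\tau)=d_1(x_1)\prod_{h<H}P(x_{h+1}\mid x_h,a_h),
$$
and $P(G)=\sum_{\tau\in G}P(\tau)$ for a set $G$. We write $\pi\rightsquigarrow\tau$ if $\pi(x_h)=a_h$ for all $h$. A deterministic policy produces $\tau$ with probability $\mathbb P^\pi(\tau)=P(\tau)\mathbf 1\{\pi\rightsquigarrow\tau\}$.

**Policy classes and large state spaces.** Fix a layered feature space $\mathcal Z=\mathcal Z_1\sqcup\dots\sqcup\mathcal Z_H$ and a possibly infinite class $\Pi\subseteq\mathcal A^{\mathcal Z}$ with $|\Pi|\ge2$. Each layer $\mathcal X_h$ may be any finite subset of $\mathcal Z_h\times\mathbb N$, and $\pi(z,i)=\pi(z)$. The learner observes the whole state.

The environment may therefore contain many states that the class does not distinguish, as in the rich-observation constructions of [Li25]. Our upper bounds hold on every finite state space, but the lower bounds use this freedom. Some such convention is needed, since every class is easy to learn on a small state space.

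**Coverage.** A sequence of distributions $\mu=(\mu_h)$ *$C$-covers* $\pi$ if $d^\pi_h\le C\mu_h$ for all $h$. It has *concentrability* at most $C$ if it $C$-covers every $\pi\in\Pi$. An MDP has *coverability* at most $C$ if such a $\mu$ exists.

**Interaction protocols.** A sample is one rollout to the end of the episode. The protocols differ in where a rollout may start.

- *Online RL* starts from $d_1$.
- *$\mu$-resets* may also start from any $\mu_h$.
- A *local simulator* may also start from any state seen earlier.
- *Hybrid resets* allow both of the previous two options.
- A *generative model* may also start from any state.
- *Full access* is a generative model together with an explicit description of $\mu$.

For a protocol $\mathsf p$, let $n_{\mathsf p}(\Pi;C,\varepsilon)$ be the smallest number of samples with which some algorithm returns an $\varepsilon$-optimal policy with probability at least $7/8$ on every MDP of coverability at most $C$. If the protocol involves $\mu$, the algorithm must succeed for every $\mu$ of concentrability at most $C$. Algorithms may randomize and may return any history-dependent policy. By definition,
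$$
n_{\mathsf{full}}\le n_{\mathsf p}\le n_{\mathsf{on}}. \tag{1}
$$
Throughout, $C\ge1$, $\varepsilon\in(0,1/2]$, $N$ is the Natarajan dimension of $\Pi$, and $\widetilde O$ hides logarithmic factors.

**Standard tools.** We use three published results.

- **(T1)** [Fre75] Suppose a martingale $S_t$ starts at zero, has increments bounded by $\beta$, and has total conditional variance at most $v$. Then $\mathbb P[\sup_t|S_t|\ge\eta]\le2\exp(-\eta^2/(2v+2\beta\eta/3))$.
- **(T2)** [BBL05, Thm. 5.1] Draw $k$ i.i.d. samples, and consider a family of events with growth function $S$. Put $\alpha=\log(8S(2k)/\delta)/k$. With probability at least $1-\delta$, every event of probability $p$ has empirical frequency within $2\sqrt{p\alpha}+4\alpha$ of $p$.
- **(T3)** [SB14, Lemma 29.4] The class $\Pi$ has at most $(nA^2)^N$ behaviors on $n$ states. Hence the events $\{\tau:\pi\rightsquigarrow\tau\}$ have growth function $S(k)\le(kHA^2)^N$.

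## 3 Trajectory Capacity is Necessary and Sufficient

Coverability measures how many states a class visits. We measure how many whole trajectories it uses, after ignoring a small part of each policy's distribution.

**Definition 3.1 (Trajectory Capacity).** Let
$$
K_\varepsilon(\Pi,M)=\min\big\{P(G):\ \mathbb P^\pi(G)\ge1-\varepsilon\ \text{ for all }\pi\in\Pi\big\}.
$$
The *trajectory capacity* $\mathfrak K(\Pi;C,\varepsilon)$ is the supremum of $K_\varepsilon(\Pi,M)$ over all MDPs of coverability at most $C$.

If $M$ is deterministic with a fixed initial state, then $K_\varepsilon(\Pi,M)$ is the number of distinct trajectories of $\Pi$. In general it lies between $1-\varepsilon$ and $A^H$.

### 3.1 Upper Bound

**Theorem 3.1 (Upper Bound for Online RL).** For every class $\Pi$, with $K=\mathfrak K(\Pi;C,\varepsilon/6)$,
$$
n_{\mathsf{on}}(\Pi;C,\varepsilon)\le\min\Big\{O\Big(\frac{K\log|\Pi|}{\varepsilon^3}\Big),\ \widetilde O\Big(\frac{K^2N}{\varepsilon^4}\Big)\Big\}.
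$$

The algorithm repeatedly runs the policy that is least covered by the policies run so far. It is the Segment Cover method of [LLSWCX26] applied to whole trajectories.

> **Algorithm 1.** *Input:* accuracy $\eta$, number of rounds $T$, batch size $k$.
>
> 1. Set $\widehat c(\pi)=\widehat v(\pi)=0$ for all $\pi\in\Pi$.
> 2. For $t=1,\dots,T$:
>    - If $\min_\pi\widehat c(\pi)\ge1-3\eta$, exit the loop. Otherwise let $\pi_t$ minimize $\widehat c$.
>    - Let $O_t$ be the set of trajectories consistent with $\pi_t$ and with none of $\pi_1,\dots,\pi_{t-1}$.
>    - Run $\pi_t$ for $k$ episodes, drawing $Y\sim\mathrm{Ber}(R)$ after each. For each episode with $\tau\in O_t$ and each $\pi\rightsquigarrow\tau$, add $1/k$ to $\widehat c(\pi)$ and $Y/k$ to $\widehat v(\pi)$.
> 3. Return a maximizer of $\widehat v$.

*Proof of Theorem 3.1.* Take $\eta=\varepsilon/6$ and $T=\lceil K/\eta\rceil$. The sets $O_t$ are disjoint. Given the past, round $t$ increases $\widehat c(\pi)$ by $\mathbb P^\pi(O_t)$ in expectation, and $\widehat v(\pi)$ by $\mathbb E^\pi[R\,\mathbf 1_{O_t}]$. Let $c_t(\pi)$ and $v_t(\pi)$ be the sums of these expectations over the first $t$ rounds.

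*Estimation.* We claim that, with probability at least $7/8$, the estimates stay within $\eta$ of $c_t(\pi)$ and $v_t(\pi)$ for all $t$ and $\pi$.

Each error is a martingale with increments bounded by $1/k$. Its total conditional variance is at most $\frac1k\sum_t\mathbb P^\pi(O_t)\le\frac1k$. For finite $\Pi$, (T1) and a union bound prove the claim with $k=\lceil3\eta^{-2}\log(32|\Pi|)\rceil$.

Alternatively, apply (T2) and (T3) in each round, conditionally on the past, with $\delta=1/(8T)$. This gives $\alpha=\widetilde O(N/k)$. By Cauchy–Schwarz, the errors sum to at most $2\sqrt{T\alpha}+4T\alpha$. So $k=\widetilde O(TN/\eta^2)$ also suffices.

*Termination.* Let $G$ attain $K_\eta(\Pi,M)\le K$. If round $t$ collects data, then
$$
P(O_t)=1-c_{t-1}(\pi_t)>2\eta,\qquad P(O_t\setminus G)\le\mathbb P^{\pi_t}(G^c)\le\eta.
$$
Hence $P(O_t\cap G)>\eta$. By disjointness, fewer than $K/\eta$ rounds collect data, so the exit condition is met.

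*Accuracy.* At exit, $c_t(\pi)\ge1-4\eta$ for every $\pi$. Therefore $V^\pi-4\eta\le v_t(\pi)\le V^\pi$, and the output is $6\eta$-optimal. The algorithm uses at most $Tk$ episodes. ∎

### 3.2 Lower Bound

Algorithm 1 uses neither resets nor the Markov property. Nevertheless, there is no class for which resets improve on it by much.

**Theorem 3.2 (Lower Bound for Full Access).** There is a universal constant $c>0$ such that, for every class $\Pi$,
$$
n_{\mathsf{full}}(\Pi;3C,\varepsilon/8)\ \ge\ c\cdot\mathfrak K(\Pi;C,\varepsilon).
$$

**Corollary 3.3 (The Protocols Collapse).** For every finite class $\Pi$ and every protocol $\mathsf p$,
$$
n_{\mathsf p}(\Pi;C,\varepsilon)\ \le\ n_{\mathsf{on}}(\Pi;C,\varepsilon)\ \le\ O\Big(\frac{\log|\Pi|}{\varepsilon^3}\Big)\cdot n_{\mathsf p}(\Pi;3C,\varepsilon/48).
$$

The corollary follows from (1) and the two theorems. Theorem 3.2 is proved in Section 6.1. Both results are consistent with the separations in [Li25]:

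- The positive result for hybrid resets assumes Block MDP structure and *pushforward* concentrability, which bounds each transition kernel by a multiple of $\mu$. Our hard instances have deterministic transitions and very large pushforward concentrability.
- The separation between online and generative access holds on a fixed state space, where states cannot be copied.

**Key Ideas for Theorem 3.2.** We convert any coverable MDP into a hard instance. We copy each state many times, fix the transition randomness in advance, and give each state a sign. Each transition multiplies the current sign by a hidden sign, and the final sign determines the reward.

We then choose the hidden signs so that their product is positive along selected trajectories of one policy. Every proper subset of the signs on such a trajectory is uniformly random. The learner therefore sees nothing until it has queried one of these trajectories from beginning to end. Since the state carries only one extra bit, concentrability grows by only a constant factor.

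## 4 Path Dimension Controls Trajectory Capacity

### 4.1 Definition and Main Result

An episode visits one state per layer. This suggests restricting the notion of shattering in the same way.

**Definition 4.1 (Path Dimension).** The *path dimension* $\mathfrak d=\mathfrak d(\Pi)$ is the largest number of pairs $(z_1,a_1),\dots,(z_{\mathfrak d},a_{\mathfrak d})$, with the features $z_i$ in distinct layers, such that
$$
\big\{(\mathbf 1\{\pi(z_i)=a_i\})_{i\le\mathfrak d}:\ \pi\in\Pi\big\}=\{0,1\}^{\mathfrak d}.
$$

**Theorem 4.1 (Sauer–Shelah Lemma under Coverage).** For every class $\Pi$,
$$
2^{\mathfrak d}\ \le\ \mathfrak K(\Pi;C,\varepsilon)\ \le\ 2\Big(\frac{4CHA}{\varepsilon}\Big)^{10\mathfrak d}.
$$

The upper bound does not involve $|\Pi|$ or $N$. It holds even for classes that shatter infinitely many features within one layer.

**Corollary 4.2 (Fundamental Theorem under Coverage).** Let $C\ge3$ and $\varepsilon\le1/16$. For every class $\Pi$ and every protocol $\mathsf p$,
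$$
\Omega\big(\max\{2^{\mathfrak d},N/H\}\big)\ \le\ n_{\mathsf p}(\Pi;C,\varepsilon)\ \le\ \widetilde O(N)\cdot(CHA/\varepsilon)^{O(\mathfrak d)}.
$$

The proof of Theorem 4.1 builds an exploration policy from samples of $\mu$. This gives a guarantee under the single-policy assumption that is common in policy optimization [KL02].

**Theorem 4.3 (Single-Policy Coverage).** Suppose the learner can sample states from a sequence $\mu$ that $C$-covers some unknown $\pi^\circ\in\Pi$. Using $\widetilde O(N)(CHA/\varepsilon)^{O(\mathfrak d)}$ such states and online episodes, it can return $\widehat\pi\in\Pi$ with $V^{\widehat\pi}\ge V^{\pi^\circ}-\varepsilon$, with probability at least $7/8$.

Both kinds of growth in Theorem 4.1 occur.

**Proposition 4.4 (Tightness).** Let $A=2$ and $C\ge2$. Let $H=j\ell$ for positive integers $j,\ell$ with $\ell\ge2\log_2(C/\varepsilon)$. There are two classes of path dimension $j$ whose trajectory capacities are, respectively,
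$$
\text{exactly }\ 2^{j}\qquad\text{and}\qquad\text{at least }\ 2\varepsilon\Big(\frac{CH}{16\varepsilon j}\Big)^{j}.
$$

The proofs are in Sections 6.2 and 6.3.

**Key Ideas for Theorem 4.1.** Coverage constrains each state $x_h$ separately. It says nothing directly about their joint distribution, so the environment can choose $x_h$ according to the policy's earlier actions. Covering $\Pi$ under $\mu$ would handle this, but can cost $2^{\Omega(N)}$.

We instead draw a small independent sample from each $\mu_h$. Each policy receives a *witness*, which records, in each layer, the sampled state where its action is least predictable. The real state is rarely less predictable than the witness state. A predictor updated on the witness therefore also predicts the real trajectory, whatever the dependence between layers. A rank argument shows that there are few witnesses, so the learner can guess one.

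### 4.2 Examples of Policy Classes

All three examples have binary actions.

- **Open-loop policies** have $\mathfrak d=H$. They need $\Omega(2^H)$ samples with hybrid resets at concentrability $3$, even for randomized and improper learners.
- **Stationary policies** of VC dimension $v$ have $\mathfrak d=\min\{v,H\}$. For linear thresholds in a fixed dimension $v\ge2$, the spanning capacity is $2^H$. Under coverage, they are learnable online with polynomially many samples.
- **Simple controllers with complex overrides.** Start from a stationary class of VC dimension $v$. Let each policy switch, in any $j$ layers of its choice, to functions from an arbitrary class $\mathcal F$. On $s$ pairs from distinct layers there are at most $(s+1)^{v+j}$ patterns, so $\mathfrak d=O((v+j)\log(v+j+1))$. For fixed $v$ and $j$, the sample complexity is polynomial, although a cover of the class can be exponentially large in the VC dimension of $\mathcal F$.

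## 5 Open Problems

Trajectory capacity characterizes the sample complexity up to polynomial factors. Path dimension does so only up to a logarithmic factor in the exponent.

**Question 5.1.** *Is there a combinatorial quantity that determines trajectory capacity up to polynomial factors?*

Our lower bound uses the fact that the planted policy takes one action at each state.

**Question 5.2.** *For which classes of stochastic policies do the protocols collapse under concentrability?*

## 6 Deferred Proofs

### 6.1 Proof of Theorem 3.2

Fix an MDP $M$ and a sequence $\mu$ of concentrability at most $C$. Fix an algorithm that attains $n=n_{\mathsf{full}}(\Pi;3C,\varepsilon/8)<\infty$ and never takes more than $n$ samples. Put $k=\lceil384/\varepsilon^2\rceil$. The main step is to show
$$
2(n+k)\ge K_\varepsilon(\Pi,M). \tag{2}
$$

**Construction.** We will choose integers $U_1\ge\dots\ge U_H$. A *cell* in layer $h$ is a pair $c=(x,u)\in\mathcal X_h\times[U_h]$. An *edge* is a pair $(c,a)$ with $a\in\mathcal A$.

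For $h<H$, each edge $((x,u),a)$ independently receives a successor cell $F((x,u),a)=(x',u')$. Here $x'\sim P(\cdot\mid x,a)$, and $u'$ is independent and uniform on $[U_{h+1}]$. Edges in layer $H$ lead to a sink $\bot$. Each edge also receives a sign $\xi(c,a)\in\{\pm1\}$, specified below.

The new MDP has states $(c,s)$ with $s\in\{\pm1\}$. The state $((x,u),s)$ has the same feature as $x$.

- The initial state is $((x,u),+1)$, where $x\sim d_1$ and $u$ is uniform.
- Action $a$ moves $(c,s)$ to $(F(c,a),\,s\,\xi(c,a))$.
- The only reward is in layer $H$, and equals $\mathbf 1\{s\,\xi(c,a)=+1\}$.
- The reset distribution is $\mu'_h((x,u),s)=\mu_h(x)/(2U_h)$.

A *route* is a directed path of $H$ edges from the first layer to $\bot$. Dropping the indices $u$ projects it to a trajectory of $M$.

**Coverage.** Call $F$ *regular* if, for all $h<H$, $x\in\mathcal X_h$, $a$, and $(x',u')$,
$$
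\frac{|\{u:F((x,u),a)=(x',u')\}|}{U_h}\in\Big[1-\frac1{3H},\,1+\frac1{3H}\Big]\cdot\frac{P(x'\mid x,a)}{U_{h+1}}.
$$
Put $Q=(n+k)H$ and $U_H=400Q^2$. Choose $U_{H-1},\dots,U_1$ in turn, each sufficiently large. By the law of large numbers, $F$ is then regular with probability at least $0.99$.

Suppose $F$ is regular. Fix a prefix $\sigma=(x_1,a_1,\dots,x_h)$ of a trajectory of $M$, with weight $P(\sigma)$, and fix $u\in[U_h]$. Consider the probability that the actions $a_1,\dots,a_{h-1}$ lead through cells over $x_1,\dots,x_h$ and end in $(x_h,u)$. By induction on $h$, it lies between $(1-\frac1{3H})^{h-1}$ and $(1+\frac1{3H})^{h-1}$ times $P(\sigma)/U_h$. In particular, it lies in
$$
\big[\tfrac23,\tfrac32\big]\cdot P(\sigma)/U_h. \tag{3}
$$
Sum (3) over the prefixes consistent with a policy $\pi\in\Pi$. This shows that $\pi$ visits the cell $(x,u)$ with probability at most $\frac32d^\pi_h(x)/U_h$. Hence $\mu'$ has concentrability at most $3C$, for every choice of signs.

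**A test.** Run the algorithm, and then run its output policy for $k$ further episodes. *Accept* if their mean reward exceeds $\frac12+\frac\varepsilon{16}$.

The state space, the initial distribution, and $\mu'$ do not depend on $(F,\xi)$. The test is therefore a randomized procedure that queries at most $Q$ edges and learns $F$ and $\xi$ on each. At most $n+k$ of these edges are in layer $H$.

**The null distribution.** Under $\mathbb P_0$, the signs are uniform and independent of each other and of $F$. Say that a *collision* occurs if the successor cell of a newly queried edge, or the initial cell of a test episode, has appeared earlier. There are at most $2Q$ such draws and at most $2Q$ earlier cells. Thus
$$
\mathbb P_0[\text{collision}]\le4Q^2/U_H=0.01.
$$
Until a collision occurs, each test episode ends with a new edge, so its reward is a fresh fair coin. Hoeffding's inequality gives
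$$
\mathbb P_0[\text{accept and no collision}]\le e^{-2k(\varepsilon/16)^2}\le0.05.
$$

Let $\lambda(\tau)$ be the expected number, under $\mathbb P_0$, of fully queried routes that project to $\tau$. We count zero on runs with a collision. Without a collision, each cell has at most one queried incoming edge. Each queried edge in layer $H$ then belongs to at most one fully queried route. It follows that $\sum_\tau\lambda(\tau)\le n+k$.

**Choosing what to plant.** Suppose (2) fails. The set $G=\{\tau:\lambda(\tau)\ge P(\tau)/2\}$ has weight $P(G)\le2(n+k)<K_\varepsilon(\Pi,M)$. Hence some $\pi\in\Pi$ has $\mathbb P^\pi(G)<1-\varepsilon$. Put $E=\{\tau\notin G:\pi\rightsquigarrow\tau\}$. Then
$$
\varepsilon<P(E)\le1,\qquad \sum_{\tau\in E}\lambda(\tau)\le\tfrac12.
$$
Call a run *clean* if it has no collision and no fully queried route that projects into $E$. The preceding bounds give
$$
\mathbb P_0[\text{clean and reject}]\ge1-0.01-0.5-0.05=0.44. \tag{4}
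$$

**The planted distribution.** Under $\mathbb P_1$, draw $F$ as before. Call $(c,\pi(c))$ the *$\pi$-edge* of the cell $c$. *Mark* a first-layer cell if the route that follows $\pi$-edges from it projects into $E$.

Set $\psi=+1$ on marked cells and on $\bot$. On all other cells, which we call *free*, draw $\psi$ independently and uniformly from $\{\pm1\}$. Define
$$
\xi(c,\pi(c))=\psi(c)\,\psi\big(F(c,\pi(c))\big).
$$
All other edges receive independent uniform signs.

The signs telescope along $\pi$-edges. So $\pi$ earns reward $\mathbf 1\{\psi(c)=+1\}$ from the initial cell $c$. If $F$ is regular, (3) shows that the marked cells have initial probability at least $2\varepsilon/3$. Given such an $F$, the value of $\pi$ has mean at least $\frac12+\frac\varepsilon3$.

Each initial cell has probability at most $1/U_1$. By Hoeffding's inequality, the value is at least $\frac12+\frac\varepsilon4$ except with probability $e^{-2U_1(\varepsilon/12)^2}\le0.01$.

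On these events, the algorithm returns a policy of value at least $\frac12+\frac\varepsilon8$ with probability at least $7/8$. The test rejects such a policy with probability at most $0.05$. Therefore
$$
\mathbb P_1[\text{reject}]\le0.01+0.01+0.125+0.05<0.2. \tag{5}
$$

**Clean runs are equally likely under both distributions.** Fix the internal randomness of the test and a clean transcript. The map $F$ has the same law under $\mathbb P_0$ and $\mathbb P_1$. It suffices to show that, given any $F$ consistent with the transcript, the queried signs are independent and uniform under $\mathbb P_1$.

This is immediate for edges other than $\pi$-edges. Each cell has one outgoing $\pi$-edge and at most one queried incoming edge. The queried $\pi$-edges therefore form directed paths that share no vertex other than $\bot$.

All interior vertices of such a path are free. At least one endpoint is also free. Otherwise the path would run from a marked cell to $\bot$, and the transcript would not be clean. Now condition on $\psi$ at the other endpoint. The values of $\psi$ at the remaining vertices are independent and uniform, and they are in bijection with the signs on the path. Different paths use disjoint sets of free vertices. This proves the claim.

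Consequently $\mathbb P_1[\text{reject}]\ge\mathbb P_0[\text{clean and reject}]$. This contradicts (4) and (5), so (2) holds.

**Conclusion.** Taking the supremum over $M$ gives $n\ge\frac12\mathfrak K(\Pi;C,\varepsilon)-k$.

It remains to absorb $k$. Two policies in $\Pi$ differ at some feature $z$. Take an MDP with one state per layer that passes through $z$; its coverability is $1$. Give the two actions at $z$ Bernoulli rewards with means $\frac12\pm\frac\varepsilon4$, in an unknown order, and set all other rewards to zero. An $\varepsilon/8$-optimal policy reveals the order. Each sample contributes KL divergence $O(\varepsilon^2)$ between the two orders, so $n=\Omega(\varepsilon^{-2})=\Omega(k)$. Hence $n=\Omega(\mathfrak K(\Pi;C,\varepsilon))$. ∎

*Remark (expert values).* An oracle for the optimal $Q$-function, as in [Li25, Ch. 6], weakens (2) by at most a factor $A$. Fix a nonconstant map $g:\mathcal A\to\{\pm1\}$. In layer $H$, use one random sign per cell and set $\xi(c,a)=\xi(c)g(a)$. Every final state then has a rewarding action. So $Q^\star\equiv1$ before layer $H$, and in layer $H$ the oracle is an edge query. The proof applies with the $A$ final edges of each cell treated as one edge, which gives $\sum_\tau\lambda(\tau)\le A(n+k)$.

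### 6.2 Proof of Theorem 4.1

**Proof of Lower Bound.** Take an MDP with one state per layer that passes through the features in Definition 4.1. Its coverability is $1$, and $\Pi$ has at least $2^{\mathfrak d}$ distinct trajectories in it.

**Proof of Upper Bound.** We first prove a counting lemma. Fix nonempty sets $Z_h$ of at most $m$ states in each layer $h$, and put
$$
D=\sum_{i=0}^{\mathfrak d}\binom Hi(mA)^i\le(1+HmA)^{\mathfrak d}.
$$
A *word* is a sequence $w=(w_1,\dots,w_H)$ with $w_h=(z_h,a_h)\in Z_h\times\mathcal A$. A *rule* assigns to every prefix of length $h-1$ a linear order on $Z_h\times\mathcal A$.

Under a given rule, each policy $\pi$ generates a word $w(\pi)$, its *witness*. Starting from the empty prefix, it repeatedly appends the first pair $(z,a)$ in the current order for which $\pi(z)=a$.

**Lemma 6.1 (Few Witnesses).** *Under any rule, the policies in $\Pi$ generate at most $D$ distinct witnesses.*

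*Proof.* For each pair $(z,a)$, define the function $y_{z,a}(\pi)=\mathbf 1\{\pi(z)=a\}$ on $\Pi$. For each word $w$, put $\chi_w=\prod_h y_{w_h}$.

*The functions $\chi_w$ span a space of dimension at most $D$.* Take variables $y_1,\dots,y_{\mathfrak d+1}$ from distinct layers. By Definition 4.1, some pattern of values never occurs. So for some $B\subseteq[\mathfrak d+1]$,
$$
\prod_{i\in B}y_i\prod_{i\notin B}(1-y_i)=0\quad\text{on }\Pi.
$$
Expanding this identity writes $y_1\cdots y_{\mathfrak d+1}$ as a linear combination of its proper subproducts. By repeating this step, we write every $\chi_w$ as a combination of products of at most $\mathfrak d$ variables from distinct layers. There are at most $D$ such products.

*The functions $\chi_w$ of the witnesses are linearly independent.* Order the words lexicographically, comparing the first differing pairs by the order attached to their common prefix. For each witness $w$, choose a policy $\pi_w$ that generates it. Then $\chi_w(\pi_w)=1$.

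Suppose $w'<w$, with the first difference in layer $h$. The policy $\pi_w$ passed over $w'_h$ before appending $w_h$, so it disagrees with $w'_h$. Hence $\chi_{w'}(\pi_w)=0$. The matrix $(\chi_{w'}(\pi_w))$, indexed by witnesses, is therefore triangular with unit diagonal. ∎

We next turn witnesses into an exploration policy. For a randomized policy $b$, let $b(\tau)$ be the probability that it chooses the actions of $\tau$ when shown the states of $\tau$. Running $b$ produces $\tau$ with probability $P(\tau)b(\tau)$.

**Lemma 6.2 (Exploration from Samples).** *Let $\gamma\in(0,1/2]$, $L=CHA/\gamma$, and $m=\lceil L^3\rceil$. Draw each $Z_h$ independently as $m$ i.i.d. states from $\mu_h$. Then $D\le L^{5\mathfrak d}$, and one can construct from $Z=(Z_h)$ and $\Pi$ a randomized policy $b_Z$ with the following property. For each $\pi\in\Pi$ that is $C$-covered by $\mu$, with probability at least $1-\gamma$ over $Z$,*
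$$
\mathbb P^\pi\big[b_Z(\tau)\ge D^{-2}\big]\ge1-\gamma.
$$

*Proof.* We have $L\ge4$, $HA\le L/2$, and $m\le2L^3$. Thus $D\le(1+L^4)^{\mathfrak d}\le L^{5\mathfrak d}$.

*Step 1: A potential.* For $\Pi'\subseteq\Pi$, write $\Pi'[x,a]=\{\pi'\in\Pi':\pi'(x)=a\}$. Define
$$
\Phi_{H+1}(\Pi')=\mathbf 1\{\Pi'\ne\emptyset\},\qquad
\Phi_h(\Pi')=\max_{z\in Z_h}\sum_{a}\Phi_{h+1}(\Pi'[z,a]).
$$
The potential is zero on the empty class and at least $1$ on any other class.

For a prefix $u$, let $\Pi_u$ be the set of policies that agree with all its pairs. Consider the rule that, after a prefix $u$ of length $h-1$, lists first the $A$ pairs of a state attaining $\Phi_h(\Pi_u)$. This rule has exactly $\Phi_1(\Pi)$ witnesses. Lemma 6.1 therefore gives $\Phi_1(\Pi)\le D$.

*Step 2: The exploration policy.* Let $u$ have length $h-1$ with $\Pi_u\neq\emptyset$. For every state $x$ in layer $h$, whether or not it was sampled, define
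$$
q_u(a\mid x)=\frac{\Phi_{h+1}(\Pi_u[x,a])}{\sum_{a'}\Phi_{h+1}(\Pi_u[x,a'])}.
$$
For fixed $u$, this distribution depends on the sample only through $Z_{h+1},\dots,Z_H$.

Now use a second rule: after $u$, order the pairs $(z,a)$ by increasing $q_u(a\mid z)$. Break ties arbitrarily, and use any order if $\Pi_u$ is empty. Let $W$ be the set of witnesses under this rule. By Lemma 6.1, $|W|\le D$.

The policy $b_Z$ draws $w$ uniformly from $W$. It then plays $q_{w_{<h}}(\cdot\mid x_h)$ in each layer $h$.

*Step 3: Each witness is predictable.* Fix $\pi$, and write $f_u(x)=q_u(\pi(x)\mid x)$. Let $u_h$ be the prefix of $w(\pi)$ of length $h$, with last pair $(z_h,\pi(z_h))$. By the choice of rule,
$$
\rho_h:=\min_{z\in Z_h}f_{u_{h-1}}(z)=f_{u_{h-1}}(z_h)\ge\frac{\Phi_{h+1}(\Pi_{u_h})}{\Phi_h(\Pi_{u_{h-1}})}.
$$
The product telescopes, so
$$
\prod_{h=1}^H\rho_h\ge\frac1{\Phi_1(\Pi)}\ge\frac1D. \tag{6}
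$$

*Step 4: Real states are rarely less predictable.* Put $\alpha=\gamma/(CH)$. Fix $h$, and condition on the samples in all other layers. At most $m^{h-1}$ prefixes $u$ of length $h-1$ agree with $\pi$. For each of them, $f_u$ is now a fixed function, independent of $Z_h$.

Let $t$ be the smallest value with $\mu_h(f_u\le t)>\alpha$. Except with probability $e^{-\alpha m}$, some state in $Z_h$ has $f_u\le t$. In that case,
$$
\mu_h\Big(f_u<\min_{z\in Z_h}f_u(z)\Big)\le\mu_h(f_u<t)\le\alpha. \tag{7}
$$
By a union bound, (7) holds for all layers and all such prefixes except with probability $Hm^He^{-\alpha m}$. This is at most $\gamma$, because $\alpha m\ge2L^2$, while $H\le L/4$ gives
$$
\log(Hm^H/\gamma)\le\log L+\tfrac L4\log(2L^3)\le L^2.
$$

On this event, (7) applies to the prefixes $u_{h-1}$, even though they depend on the whole sample. Now draw $\tau\sim\mathbb P^\pi$. Since $d_h^\pi\le C\mu_h$, with probability at least $1-HC\alpha=1-\gamma$ we have $f_{u_{h-1}}(x_h)\ge\rho_h$ in every layer. For such a trajectory, (6) gives
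$$
b_Z(\tau)\ge\frac1{|W|}\prod_hf_{u_{h-1}}(x_h)\ge\frac1{D^2}.\qquad\blacksquare
$$

We can now finish the proof of Theorem 4.1. Let $\mu$ have concentrability at most $C$ in $M$, and apply Lemma 6.2 with $\gamma=\varepsilon/4$. Define
$$
G_Z=\{\tau:b_Z(\tau)\ge D^{-2}\},\qquad G=\{\tau:\ \mathbb P_Z[\tau\in G_Z]\ge\tfrac12\}.
$$
Since $\sum_\tau P(\tau)b_Z(\tau)=1$, we have $P(G_Z)\le D^2$. Hence $P(G)\le2\,\mathbb E_Z[P(G_Z)]\le2D^2$. For every $\pi\in\Pi$,
$$
\mathbb P^\pi(G^c)\le2\,\mathbb E_Z\big[\mathbb P^\pi(G_Z^c)\big]\le4\gamma=\varepsilon.
$$
Therefore $K_\varepsilon(\Pi,M)\le2D^2\le2(4CHA/\varepsilon)^{10\mathfrak d}$. ∎

### 6.3 Remaining Proofs

*Proof of Corollary 4.2.* Since $|\Pi|\ge2$, we have $\mathfrak d\ge1$. The upper bound then follows from (1) and Theorems 3.1 and 4.1. Theorem 3.2, applied with coverage $1$ and accuracy $1/2$, gives the lower bound $\Omega(2^{\mathfrak d})$.

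For the other term, we use the embedding in [Li25, Sec. 4.2]. Some layer contains a Natarajan-shattered set of $s\ge N/H$ features; if $N=\infty$, take $s$ arbitrarily large. Let the MDP visit a uniformly random one of them, regardless of earlier actions. Use one state in every other layer, so that the coverability is $1$.

At each shattered feature, give reward $1$ to a uniformly random one of its two witnessing actions. Some policy in $\Pi$ has value $1$. A learner with at most $s/4$ samples leaves at least three quarters of these features unseen, so its expected suboptimality is at least $3/8$. A successful learner has expected suboptimality at most $1/16+1/8<3/8$. ∎

*Proof of Theorem 4.3.* Construct $b=b_Z$ from Lemma 6.2 with $\gamma=\varepsilon/16$, and run it for $k$ episodes. After each episode, draw a Bernoulli variable $Y$ with mean
$$
\frac{R\cdot\mathbf 1\{b(\tau)\ge D^{-2}\}}{D^2\,b(\tau)}\in[0,1].
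$$
The event $\{\pi\rightsquigarrow\tau,\ Y=1\}$ has probability $v(\pi)/D^2$, where
$$
v(\pi)=\mathbb E^\pi\big[R\,\mathbf 1\{b(\tau)\ge D^{-2}\}\big]\le V^\pi.
$$
By (T2) and (T3), $k=\widetilde O(ND^4/\varepsilon^2)$ episodes estimate every $v(\pi)$ within $\varepsilon/4$, with probability at least $15/16$. By Lemma 6.2, $v(\pi^\circ)\ge V^{\pi^\circ}-\gamma$ with probability at least $1-\gamma$. On both events, a policy with the largest estimate has value at least $V^{\pi^\circ}-\gamma-\varepsilon/2$. ∎

*Proof of Proposition 4.4.* The first class is open-loop on $j$ layers and plays $0$ elsewhere. It has path dimension $j$ and contains $2^j$ policies. The set of all its trajectories has weight at most $2^j$, which matches the lower bound in Theorem 4.1.

For the second class, let the features in each layer be $[0,1]$, and split the horizon into $j$ blocks of length $\ell$. A policy with parameter $\theta\in[0,1]^j$ plays $\mathbf 1\{z\ge\theta_i\}$ throughout block $i$. One pair from each block can be shattered, but two pairs from the same block cannot. So the path dimension is $j$.

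Let $2^r$ be the largest power of two not exceeding $(C-1)/(2\varepsilon)$. Then $2^r\ge C/(8\varepsilon)$ and $r\le\ell/2$. Consider the following deterministic MDP. In block $i$, it spends $r$ steps on a binary search for $\theta_i$. It then presents $\ell-r$ distinct interior points of the resulting interval, remembering only the interval. All states merge at the start of the next block. This MDP has at most $2^r$ states per layer and at least $(2^r\ell/2)^j$ distinct trajectories of $\Pi$.

Enter this MDP with probability $2\varepsilon$, and otherwise follow a separate chain with one state per layer. The coverability is at most $1+2\varepsilon\cdot2^r\le C$. Each trajectory counted above has weight $2\varepsilon>\varepsilon$, so it belongs to every set $G$ allowed by Definition 3.1. Hence
$$
\mathfrak K(\Pi;C,\varepsilon)\ge2\varepsilon\Big(\frac{2^r\ell}{2}\Big)^j\ge2\varepsilon\Big(\frac{CH}{16\varepsilon j}\Big)^j.\qquad\blacksquare
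$$

## 7 Bibliographical Remarks

**Agnostic policy learning.** Reusing trajectories across a policy class goes back to Kearns, Mansour, and Ng [KMN99]. Spanning capacity was introduced in [JLRSS23], and the results in Table 1 first appeared in [KLS25]. They build on the rich-observation lower bounds of [SDMMS21]. Li [Li26] later showed that $\mu$-resets remain insufficient under policy realizability. These lower bounds concern specially chosen classes, and none covers hybrid resets.

The recent work [LLSWCX26] determines, up to constants in the exponent, the online sample complexity of the worst class of a given size and spanning capacity. Our results hold for each class separately and fix the coverage of the environment. Algorithm 1 uses their device of assigning each trajectory to the first policy that covers it, and we claim no novelty for that device.

**Coverage and smoothed learning.** Exploratory resets are due to Kakade and Langford [KL02], and coverability is due to [XFBJK23]. In smoothed online learning, domination by a fixed distribution lets the VC dimension replace the Littlestone dimension [HRS21]. Theorem 4.1 is in the same spirit, and it borrows the idea of comparing an adaptive sequence with independent samples from the dominating distribution. For stationary classes, a covering argument already gives a bound of this form. The witness construction is what allows $\mathfrak d$, rather than $N$, in the exponent for general classes.

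**Proof techniques.** The degree reduction in Lemma 6.1 comes from the linear-algebraic proof of the Sauer–Shelah lemma [FP83, Smo97]. The potential $\Phi$ and the predictor $q$ are versions of the contextual Shtarkov sum and its normalized maximum likelihood strategy [LAR24]. Hiding a parity constraint in locally uniform edge labels resembles the Goldreich–Ron lower bound for testing bipartiteness [GR02].
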